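# MONTE CARLO ERROR AS A SUBSTITUTE FOR SMOOTHING IN DIRECT SEARCH FOR TAME COMPOSITE NONSMOOTH OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coordinate search for minimizing $G(x,F(x))$ over a box, where $G$ is locally Lipschitz continuous and tame (for example, semialgebraic), and $F$ is a continuously differentiable expectation estimated by Monte Carlo simulation. The search uses no smoothing function. It simulates the stencil points independently, moves to the smallest estimate, and follows a fixed schedule in which the sample size grows like $h^{-2\gamma}$ as the stencil size $h$ decreases. We assume bounded third moments, a Lipschitz continuous positive definite covariance, and a sensitivity condition which ensures that the noise reaches the objective. For $1/2<\gamma<1$ we prove that, with probability one, some accumulation point is stationary in the limiting sense, which is stronger than Clarke stationarity. If $F$ is sufficiently smooth, then every accumulation point is stationary. The last conclusion fails for every other $\gamma>0$, even for convex piecewise affine $G$, and it fails without tameness.

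**Key words.** direct search, Monte Carlo simulation, composite nonsmooth optimization, o-minimal structures, limiting stationarity

**AMS subject classifications.** 65K05, 90C15, 90C56

## 1. Introduction

Consider the problem

$$\min\ f(x):=G(x,F(x))\quad\text{s.t.}\quad x\in X:=\{x\in R^n\mid \ell\le x\le u\},\tag{1.1}$$

where $X$ is a bounded box with nonempty interior, $G:R^{n+m}\to R$ is locally Lipschitz continuous, and $F(x)=E[\phi(\xi,x)]$ is continuously differentiable near $X$. Only the estimates

$$\tilde f(x,N)=G(x,F^N(x)),\qquad F^N(x)=\frac1N\sum_{i=1}^N\phi(\xi^i,x),\tag{1.2}$$

are available, where the $\xi^i$ are independent copies of $\xi$. Typical objectives are $\|F(x)\|_1+\lambda\|x\|_1$, $\max_iF_i(x)$, and exact penalty functions for expectation constraints.

Coordinate search can stop at a kink of $f$ that is far from any stationary point. Chen, Kelley, Xu, and Zhang [8] overcome this by replacing $G$ with a gradient consistent smoothing function. They couple the stencil size $h$, the smoothing parameter $\mu$, and the sample size $N$ so that

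$$h/\mu\to0,\qquad h\sqrt N\to\infty,$$

by taking $N$ proportional to $h^{-2\gamma}$ with $\gamma>1$. Their Theorem 3.1 shows that with probability one (w.p.1) at least one accumulation point is Clarke stationary. To construct the smoothing function one must know the nonsmooth structure of $G$.

The analyses of stochastic direct search in [1, 2, 19, 20] also make the sampling error small compared with $h$. Those that treat nonsmooth objectives [2, 19, 20] use asymptotically dense sets of directions and obtain Clarke stationarity along refining subsequences. First-order information can also be estimated from noisy comparisons, with explicit randomized smoothing in the nonsmooth case [7].

The main contribution of this paper is to show that, for tame $G$ and nondegenerate noise, one can dispense with both the smoothing function and the dense directions by taking *fewer* samples per evaluation. The sampling error $\mu=N^{-1/2}$ then plays the role of the smoothing parameter, and the correct regime is

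$$N^{-1}\ll h\ll N^{-1/2}.\tag{1.3}$$

We prove three results for coordinate search with independent simulations and a fixed schedule.

- Under Assumption 2.1 and for $1/2<\gamma<1$, w.p.1 some accumulation point is a limiting stationary point of (1.1). If $F$ is of class $C^{2n+m}$, then all accumulation points are (Theorem 3.4). No convexity, Clarke regularity, or qualification condition for the chain rule is needed.
- The statement about all accumulation points is false for every $\gamma>0$ outside $(1/2,1)$, including both endpoints (Theorem 4.1).
- It is also false if tameness is dropped. The method can then return infinitely often to the maximizer of a linear objective (Proposition 4.2).

The idea that sampling error can act as a temperature is not new. Ball, Fink, and Bowler [3] use it to simulate annealing, Gelfand and Mitter [16] relate annealing with small steps to Langevin diffusions, and Meyer-Nieberg and Beyer [18] show that additive noise can help evolution strategies on a sharp ridge. In (1.2), however, the noise passes through the nonsmooth function. Near a kink the error is biased and non-Gaussian, and its whole distribution changes over distances of order $\mu$. Such state dependence can drive a current [6], and Proposition 4.2 shows that here the current can run uphill. Hence the method is not described by a Gibbs distribution for $f$.

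Our proof instead magnifies the problem by the factor $1/\mu$ and argues by induction on the number of directions along which the magnified problem is translation invariant. This borrows from Federer's dimension reduction [15] and from Lyapunov methods for random walks in orthants [14]. Tameness also underlies the theory of the stochastic subgradient method [10], which requires subgradients and yields Clarke stationarity.

Section 2 presents the algorithm, the assumptions, and the basic estimates. Section 3 contains the convergence analysis, and section 4 the counterexamples. Two auxiliary results are proved in the appendices.

## 2. A direct search method without smoothing

Let $e_1,\dots,e_n$ be the coordinate vectors, $e_{-i}=-e_i$, and $e_0=0$. The stencil has $q=2n+1$ *labels* $l\in\{0,\pm1,\dots,\pm n\}$. The inputs are $x_0\in X$, $h_0>0$, an integer $N_0\ge1$, and $\gamma>0$.

> **Algorithm** `mc_search` $(x_0,h_0,N_0,\gamma)$
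>
> Set $k=0$. For each stage $t=0,1,2,\dots$, set $h_t=2^{-t}h_0$ and $N_t=\lceil4^{\gamma t}N_0\rceil$, and repeat the following steps $4^t$ times.
>
> 1. For each label $l$, let $x^l=x_k+h_te_l$ if this point is in $X$. Otherwise the move is *blocked*, and $x^l=x_k$.
> 2. Compute $\tilde f(x^l,N_t)$ for each label, using a new independent sample every time.
> 3. Choose the label $l$ with the smallest value, breaking ties uniformly at random.
> 4. Set $x_{k+1}=x^l$ and $k\leftarrow k+1$.

Unlike the method of [8], this algorithm does not reduce $h$ after a stencil failure. In the regime (1.3) the center wins about once in $q$ iterations wherever the iterate is.

**Definition 2.1.** The *slope* of $f$ at $x\in X$ is

$$|\nabla f|(x)=\limsup_{X\ni x'\to x}\frac{\max\{f(x)-f(x'),0\}}{\|x-x'\|}.$$

A point of $X$ is *stationary* if it is the limit of a sequence in $X$ along which the slope tends to zero. We denote the compact set of stationary points by $S$.

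This is stationarity for the limiting subdifferential [13]. It implies Clarke stationarity,

$$0\in\partial f(x)+N_X(x),\tag{2.1}$$

where $\partial f$ is the Clarke subdifferential [9] and $N_X$ is the normal cone. Indeed, a point $x'$ with slope less than $\epsilon$ is a local minimizer of $f+\epsilon\|\cdot-x'\|$ on $X$, and we may pass to the limit in its optimality condition.

The converse is false. For $f(x)=|x_1-x_2|-\frac12|x_1+x_2|$ on $[-1,1]^2$, the origin satisfies (2.1) but is not in $S$. Smoothing search with exact values and the smoothing $\sqrt{s^2+4\mu^2}$ of $|s|$ never leaves that point.

We call a set, function, or family *tame* if it is definable in a fixed o-minimal expansion of the real field [11]. The reader may take tame to mean semialgebraic, although functions built with $\exp$ and $\log$ are also allowed. Objects defined from tame ones by first-order formulas are tame. We use three further facts.

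- **(T1)** In a tame family of subsets of $R$, the number of connected components is bounded. In a tame family of functions on $R$, the number of intervals of monotonicity is bounded [11].
- **(T2)** An unbounded tame set contains a tame $C^1$ curve $p(r)$, $r\ge r_0$, with $\|p(r)\|=r$ [11].
- **(T3)** A finite pointwise limit of a sequence from a tame family of functions is tame [12, 17].

**Assumption 2.1.**

(i) $G$ is locally Lipschitz continuous and tame, and $F$ is continuously differentiable near $X$.

(ii) $\sup_{x\in X}E\|\phi(\xi,x)\|^3<\infty$, and the covariance matrix $\Sigma(x)$ of $\phi(\xi,x)$ is positive definite and Lipschitz continuous on $X$.

(iii) There is $\kappa\ge0$ such that $\|\nabla_xG(x,y)\|\le\kappa\|\nabla_yG(x,y)\|$ for almost every $(x,y)$ in a neighborhood of $\{(x,F(x))\mid x\in X\}$.

Part (iii) holds if $G$ does not depend on $x$, or if $\|\nabla_yG\|$ is bounded away from zero almost everywhere, as it is for $\|y\|_1+\lambda\|x\|_1$. It can always be enforced without changing $f$: append an independent standard normal component to $\phi$ and add that component to $G$. Some such condition is needed, because the values are exact when $G$ does not depend on $y$.

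### 2.1. Estimates within one stage

Until the end of section 3 we suppose that Assumption 2.1 holds and that $1/2<\gamma<1$. Put

$$\mu_t=N_t^{-1/2},\qquad a_t=h_t/\mu_t,\qquad M_t=\lceil a_t^{-2}\rceil.$$

The restriction on $\gamma$ says exactly that

$$a_t\to0\quad\text{and}\quad\mu_t/a_t\to0.\tag{2.2}$$

We often omit the index $t$. The letters $c$ and $C$ denote positive constants that depend only on the problem and the inputs, and $L$ is a Lipschitz constant of $f$ near $X$. The norm of a measure is its total variation.

**Lemma 2.2.** *Let $Z$ be standard normal in $R^m$, and let $\nu_x$ be the law of $G(x,F(x)+\mu\Sigma(x)^{1/2}Z)$. For $x,x'\in X$,*

$$\sup_s\big|\mathrm{Prob}(\tilde f(x,N)\le s)-\nu_x(-\infty,s]\big|\le C\mu,\tag{2.3}$$

$$\|\nu_x-\nu_{x'}\|\le C\big(\|x-x'\|/\mu+\mu\big).\tag{2.4}$$

The proof is in Appendix A.

Let $\Pi(\nu_1;\nu_2,\dots,\nu_q)$ be the probability that the first of $q$ independent values with these laws is chosen in step 3. It extends to a multilinear form on signed measures, which is symmetric in its last $q-1$ arguments and bounded by $\prod_i\|\nu_i\|$. Let $p_l(x)$ be the probability that the algorithm chooses the label $l$ at $x$.

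The chance that a given label wins is a monotone function of each single value, with range in $[0,1]$. We can therefore use (2.3) to replace the $q$ laws one at a time, which gives

$$p_l(x)=\Pi\big(\nu_{x^l};(\nu_{x^{l'}})_{l'\ne l}\big)+O(\mu).\tag{2.5}$$

A *state* is a pair $(t,z)$ with $z\in X$. The *walk* from this state is the Markov chain $x_0=z,x_1,\dots$ obtained by keeping the parameters of stage $t$ fixed. Its rescaled position is $w_k=(x_k-z)/\mu$, so its steps have length $a$ or $0$. The *uniform walk* is defined in the same way with independent uniform labels, and $E_0$ denotes its expectation.

**Lemma 2.3.** *The following hold for all large $t$, uniformly in $z$.*

*(i) $|p_l(x)-1/q|\le Ca$ for all $l$ and all $x\in X$.*

*(ii) For $s,\lambda>0$, both walks satisfy*

$$\mathrm{Prob}\Big(\max_{k\le s/a^2}\|w_k\|>C(s+\lambda\sqrt s)\Big)\le2ne^{-\lambda^2/2}.$$

*(iii) Let $P$ and $P_0$ be the laws of the first $k\le M$ labels of the two walks. Then $\|P-P_0\|\le Ca\sqrt k$, and $P(A)\ge cP_0(A)^2$ for every event $A$.*

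*Proof.* Part (i) follows from (2.2), (2.4), (2.5), and $\Pi(\nu;\nu,\dots,\nu)=1/q$.

For (ii), fix a coordinate. Let $b_k$ be the sum of the first $k$ attempted rescaled steps in it, including the blocked ones. The increments of $b_k$ are bounded by $a$ and have conditional mean $O(a^2)$. By the maximal Azuma inequality, $\max_{k\le s/a^2}|b_k|\le Cs+\lambda\sqrt s$ except with probability $2e^{-\lambda^2/2}$.

At the last blocked downward step before time $k$, if there is one, the coordinate is at most its initial value. Afterwards only upward steps are blocked. Hence the rescaled coordinate at time $k$ is at most $2\max_{k'\le k}|b_{k'}|$. The lower bound is symmetric.

For (iii), part (i) and successive conditioning bound both $\int(dP/dP_0)^2dP_0$ and $\int(dP_0/dP)^2dP$ by $(1+Ca^2)^k$. The Cauchy–Schwarz inequality gives the two claims. ∎

## 3. Convergence analysis

In $M$ iterations the walk moves a distance of order $\mu$. We first describe the problem at this scale, and then show that the walk descends at a uniform rate away from $S$.

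### 3.1. The problem at the scale of the noise

The *view* from a state $(t,z)$ is the triple

$$\Big(z,\ \ \frac{X-z}{\mu_t},\ \ p\mapsto\frac{G((z,F(z))+\mu_tp)-f(z)}{\mu_t}\Big).$$

We say that views converge if the points converge, the bounds of the boxes converge in $[-\infty,\infty]$, and the functions converge locally uniformly. This convergence is metrizable.

By the Arzelà–Ascoli theorem, every sequence of states $(t_j,z_j)$ with $t_j\to\infty$ has a subsequence whose views converge. We call the limit $\omega=(z,X_\omega,G_\omega)$ a *limit view at $z$*, and we write $(t_j,z_j)\to\omega$ along the subsequence. The functions $G_\omega$ have a common Lipschitz constant, and they are tame by (T3). Define

$$Jw=(w,F'(z)w),\qquad f_\omega(w)=G_\omega(Jw).$$

Suppose that $(t_j,z_j)\to\omega$, that $z_j+\mu_{t_j}w^j\in X$, and that $w^j\to w$. Since $F$ is continuously differentiable,

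$$\frac{f(z_j+\mu_{t_j}w^j)-f(z_j)}{\mu_{t_j}}\to f_\omega(w),\qquad(t_j,z_j+\mu_{t_j}w^j)\to\omega^w,\tag{3.1}$$

where $\omega^w=(z,\ X_\omega-w,\ G_\omega(Jw+\cdot)-f_\omega(w))$.

Each side of $X_\omega$ is a half-line or a line. In the second case we call the coordinate *free*. By Donsker's theorem and the continuity of one-dimensional reflection, the position $w_k$ of the uniform walk converges in law to $B_s$ when $ka^2\to s$. Here the coordinates of $B$ are independent Brownian motions with variance $2/q$ per unit time, reflected at the finite bounds of $X_\omega$. In particular, the support of $B_1$ is $X_\omega$.

Let $V(\omega)$ be the set of vectors $v$, supported on the free coordinates, for which the derivative of $G_\omega$ along $Jv$ is constant. It is a subspace, and there is a unique $g(\omega)\in V(\omega)$ such that

$$G_\omega(p+Jv)=G_\omega(p)+g(\omega)^Tv\qquad\text{for all }p\in R^{n+m},\ v\in V(\omega).\tag{3.2}$$

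Replacing $\omega$ by $\omega^w$ changes neither $V$ nor $g$.

**Lemma 3.1.** *Let $\omega$ be a limit view at $z$.*

*(i) If $z\notin S$, then $f_\omega$ is unbounded below on $X_\omega$.*

*(ii) If $w^i\in X_\omega$, $\mathrm{dist}(w^i,V(\omega))\to\infty$, and $\omega^{w^i}\to\omega'$, then $\dim V(\omega')>\dim V(\omega)$.*

*Proof.* (i) The slope exceeds some $\epsilon>0$ near $z$. Let $(t_j,z_j)\to\omega$ and fix $r>0$. Minimize $f+\epsilon\|\cdot-z_j\|$ over the points of $X$ within distance $r\mu_{t_j}$ of $z_j$. A minimizer at a smaller distance would have slope at most $\epsilon$. So for large $j$ a minimizer lies at distance exactly $r\mu_{t_j}$, and there $f\le f(z_j)-\epsilon r\mu_{t_j}$. By (3.1), $\inf_{X_\omega}f_\omega\le-\epsilon r$.

(ii) We first show that

$$\frac{\nabla G_\omega(p)^Tp-G_\omega(p)}{\|p\|}\to0\tag{3.3}$$

as $\|p\|\to\infty$ through points of differentiability. Otherwise (T2) gives a curve $p(r)$ of such points on which the quotient stays away from zero. By monotonicity and l'Hôpital's rule, $p(r)/r$ and $p'(r)$ have the same finite limit. So do $G_\omega(p(r))/r$ and $\nabla G_\omega(p(r))^Tp'(r)$. Since $\nabla G_\omega$ is bounded, the quotient tends to zero on the curve, a contradiction.

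The invariance (3.2) passes to the limit, so $V(\omega)\subseteq V(\omega')$. Since $\omega^{w+v}=\omega^w$ for $v\in V(\omega)$, we may assume that $w^i\perp V(\omega)$. Along a subsequence,

$$w^i/\|w^i\|\to v\perp V(\omega),\qquad f_\omega(w^i)/\|w^i\|\to\alpha.$$

If a coordinate of $v$ is nonzero, then that coordinate of $w^i$ diverges, and so it is free in $\omega'$. By (3.3), $\nabla G_\omega(Jw^i+p)^TJv\to\alpha$, essentially uniformly for $p$ in bounded sets. Hence the derivative of $G_{\omega'}$ along $Jv$ is the constant $\alpha$. Thus $v\in V(\omega')\setminus V(\omega)$. ∎

### 3.2. Drift along the invariant directions

The drift of the walk need not be a multiple of a gradient of $f$. The next lemma shows that its component along $g(\omega)$ nevertheless has the right sign.

**Lemma 3.2.** *If $(t_j,z_j)\to\omega$ and $g=g(\omega)$, then the walks from these states satisfy*

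$$\limsup_{j\to\infty}E[g^Tw_M]\le-c\|g\|^2.$$

*Proof.* We may assume that $g\ne0$. Note that $\|g\|\le L$.

*Step 1: one iteration.* Let $\nu^j_w$ be the image of $\nu_{z_j+\mu w}$ under $s\mapsto(s-f(z_j))/\mu$. Let $\psi_j(s)$ be the probability that the value $s$ wins against $q-1$ independent values with law $\nu^j_0$, and put

$$U_j(w)=\int\psi_j\,d\nu^j_w.$$

We extend $U_j$ to $R^n$ by projecting onto $(X-z_j)/\mu$. By (2.4), $U_j(w+ae_i)-U_j(w-ae_i)=O(a)$.

Suppose that neither of the moves $\pm e_i$ is blocked at the rescaled position $w$. Write $\nu_\pm=\nu^j_{w\pm ae_i}$ and $\delta=\nu_+-\nu_-$, so that $\|\delta\|\le Ca$. By (2.5) and multilinearity,

$$p_i-p_{-i}=\Pi(\delta;\nu_-,\dots)-\Pi(\nu_-;\delta,\dots)+O(\mu).$$

Replacing all the arguments other than $\delta$ by $\nu^j_0$ costs $O(a\|w\|+a^2)$. The first term then becomes $\int\psi_j\,d\delta$. The $q$ winning probabilities sum to one and $\delta$ has mass zero, so $\Pi(\nu_0^j;\delta,\nu_0^j,\dots)=-\int\psi_j\,d\delta/(q-1)$. Therefore

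$$p_i-p_{-i}=\frac q{q-1}\big[U_j(w+ae_i)-U_j(w-ae_i)\big]+O(a\|w\|+a^2+\mu).\tag{3.4}$$

*Step 2: the limit of $U_j$.* If $w^j\to w$ as in (3.1), then $\nu^j_{w^j}$ converges weakly to the law $\nu^\omega_w$ of $G_\omega(Jw+(0,\Sigma(z)^{1/2}Z))$. By (2.4),

$$\|\nu^\omega_w-\nu^\omega_{w'}\|\le C\|w-w'\|\qquad\text{for }w,w'\in X_\omega.\tag{3.5}$$

By (3.2), $\nu^\omega_{w+sg}$ is the translate of $\nu^\omega_w$ by $s\|g\|^2$. Together with (3.5), this shows that each $\nu^\omega_w$ has a Lipschitz continuous distribution function.

Let $\Lambda$ be the distribution function of $\nu^\omega_0$. Since it is continuous, $\psi_j$ converges uniformly to $\psi=(1-\Lambda)^{q-1}$. Hence $U_j(w^j)\to U(w):=\int\psi\,d\nu^\omega_w$. The derivative of $U$ along $g$ is

$$\partial_gU(w)=\|g\|^2\int\psi'\,d\nu^\omega_w,\qquad\psi'\le0.$$

There is a constant $C_0$, independent of $\omega$, with $\nu^\omega_0[-C_0,C_0]\ge3/4$. Consider the set of $s\in[-C_0,C_0]$ with $\Lambda(s)\le1/2$ and $\Lambda'(s)\ge1/(16C_0)$. Its $\nu^\omega_0$-measure is at least $1/8$, and on it $-\psi'\ge2^{2-q}/(16C_0)$. By (3.5),

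$$\partial_gU(w)\le-\|g\|^2(c-C\|w\|).\tag{3.6}$$

*Step 3: averaging.* The function $U_j$ may have kinks, so the differences in (3.4) must be averaged before (3.6) can be used. Fix an integer $r\ge1$, let $k_0=\lfloor M/r\rfloor$, and put

$$\Delta_j(w)=\sum_{i=1}^ng_i\big[U_j(w+ae_i)-U_j(w-ae_i)\big]=O(a).$$

Only free coordinates occur in this sum. Their bounds recede to infinity, so by Lemma 2.3(ii) we may ignore blocking in them at a cost of $o(1)$ in the next display.

Sum (3.4) over $k<k_0$, use $E\|w_k\|\le Cr^{-1/2}$ and (2.2), and then pass to the uniform walk by Lemma 2.3(iii). This gives

$$E[g^Tw_{k_0}]=\frac{qa}{q-1}\sum_{k<k_0}E_0[\Delta_j(w_k)]+O(r^{-3/2})+o(1).\tag{3.7}$$

An unblocked step in a free coordinate commutes with all the other steps. Writing $g^Tw_{k+1}$ as a sum over the $k+1$ steps and deleting each step in turn, we obtain

$$E_0\big[(g^Tw_{k+1})\,U_j(w_{k+1})\big]=\frac{(k+1)a}{q}\,E_0[\Delta_j(w_k)].$$

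If $ka^2\to s>0$, weak convergence and Gaussian integration by parts now give

$$a^{-1}E_0[\Delta_j(w_k)]\to\frac qs\,E\big[(g^TB_s)U(B_s)\big]=2E[\partial_gU(B_s)].$$

By bounded convergence, (3.6), and (3.7),

$$\limsup_jE[g^Tw_{k_0}]\le-c\|g\|^2/r+Cr^{-3/2}.$$

The same bound holds for sequences converging to any $\omega^w$. By (3.1) and a subsequence argument, it therefore holds uniformly over rescaled starting positions in a bounded set. Lemma 2.3(ii) gives tightness and bounds the conditional expectations at all other positions. We may thus add the bound over $r$ consecutive intervals of $k_0$ steps. Fewer than $r$ of the $M$ steps remain, and they contribute $o(1)$. Letting $r\to\infty$ completes the proof. ∎

### 3.3. Uniform descent

Write $E_z$ for the expectation of the walk from $(t,z)$. For an integer $T\ge1$, we say that this state is *$T$-good* if

$$E_z[f(x_{sM})]\le f(z)-\mu\qquad\text{for some }s\in\{1,\dots,T\}.$$

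For fixed $t$ and $T$, define

$$\Psi(z)=\min_{s\in\{0,\dots,T\}}\Big\{\frac{E_z[f(x_{sM})]}{\mu}+\frac s{2T}\Big\}.$$

At a $T$-good state the minimum is attained at some $s\ge1$, and we may use $s-1$ to bound $\Psi(x_M)$. Together with Lemma 2.3(ii), this gives

$$|\Psi-f/\mu|\le CT\ \text{ on }X,\qquad E_z[\Psi(x_M)]\le\Psi(z)-\frac1{2T}\ \text{ if }(t,z)\text{ is }T\text{-good}.\tag{3.8}$$

**Proposition 3.3.** *For every compact $K\subseteq X\setminus S$ there is $T$ such that all states $(t,z)$ with $t\ge T$ and $z\in K$ are $T$-good.*

*Proof.* Call a limit view *bad* if it is the limit of states $(t_j,z_j)$ that are not $T_j$-good, where $T_j\to\infty$. If the proposition is false, there is a bad view at a point of $K$. Among these choose $\omega$ so that $V=V(\omega)$ has the largest dimension. Let $(t_j,z_j)$ be its sequence, and put $g=g(\omega)$.

*Step 1: states far from $V$ are good.* We claim that there is $T$ with the following property. For every $r$ and all large $j$, each state $(t_j,z_j+\mu w)$ with $\|w\|\le r$ and $\mathrm{dist}(w,V)\ge T$ is $T$-good.

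If not, then by (3.1), for each $T$ there is $w^{(T)}\in X_\omega$ with $\mathrm{dist}(w^{(T)},V)\ge T$ such that $\omega^{w^{(T)}}$ is a limit of states that are not $T$-good. By a diagonal argument, a subsequence of these views converges to a bad view at the same point. Lemma 3.1(ii) then contradicts the choice of $\omega$.

Fix this $T$, and call $\{w\mid\mathrm{dist}(w,V)<T\}$ the *tube*. Constants $C_T$ may depend on $T$, but not on $j$ or on the horizon $H$ below.

*Step 2: the last visit to the tube.* Fix an integer $H\ge1$. For the walk from $(t_j,z_j)$ and $0\le s\le H$, put

$$\bar w_s=w_{sM},\qquad\Psi_s=\Psi(x_{sM})-f(z_j)/\mu.$$

Take the Doob decompositions

$$\Psi_s=\Psi_0+\sum_{i<s}d_i+Y_s,\qquad g^T\bar w_s=\sum_{i<s}d_i'+Y_s'.$$

By (3.8) and Lemma 2.3(ii), $|d_i|\le C_T$, and the increments of the martingales $Y$ and $Y'$ have conditional variance at most $C_T$.

The positions $\bar w_s$ are tight. Hence, with probability tending to one as $j\to\infty$, the following hold for all $s\le H$.

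- (a) $d_s\le-1/(2T)$ if $\bar w_s$ is outside the tube. This follows from Step 1 and (3.8).
- (b) $d_s'\le-c\|g\|^2$. This follows from Lemma 3.2 applied to the views $\omega^w$.
- (c) $|\Psi_s-f_\omega(\bar w_s)|\le C_T$, and $|\Psi_s-g^T\bar w_s|\le C_T$ if $\bar w_s$ is in the tube. This follows from (3.1), (3.2), and (3.8).

Let $\tau\in\{0,\dots,H\}$ be the last time at which $\bar w_s$ is in the tube. We use (b) before $\tau$, (c) at $\tau$, and (a) after $\tau$ to obtain

$$\Psi_H\le C_T-c\|g\|^2\tau-\frac{H-\tau}{2T}+2\max_{s\le H}|Y_s|+\max_{s\le H}|Y_s'|.$$

All these variables are bounded in $L^2$ uniformly in $j$. Thus Doob's inequality gives

$$E[\Psi_H]\le C_T\sqrt H-E\Big[c\|g\|^2\tau+\frac{H-\tau}{2T}\Big]+o(1).\tag{3.9}$$

*Step 3: a gain proportional to $H$.* If $g\ne0$, the last expectation is at least $c_*H$ for some $c_*>0$ independent of $H$. We show the same for $g=0$ and large $j$.

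Kolmogorov's inequality on dyadic ranges of $s$ shows that, conditionally on $\bar w_1$,

$$\mathrm{Prob}\Big(Y_s-Y_1>b+\frac{s-1}{2T}\text{ for some }s\ge1\Big)\le\sum_{i\ge0}\frac{C_T2^{i+1}}{(b+2^i/(2T))^2}.$$

Choose $b>0$ so that the sum is at most $1/2$. By Lemma 3.1(i) there is $w^*\in X_\omega$ with $f_\omega(w^*)<-2C_T-L-b$, where $C_T$ is the constant in (c). The support of $B_1$ contains $w^*$. By Lemma 2.3(iii), there is therefore $p_*>0$ such that $\|\bar w_1-w^*\|<1$ with probability at least $p_*$ for large $j$.

Suppose that this happens, that $Y_s-Y_1\le b+(s-1)/(2T)$ for all $s\ge1$, and that (a) and (c) hold. By induction on $s\ge1$, we have $\Psi_s\le\Psi_1+b<-C_T$, and so $\bar w_s$ is outside the tube. Hence $\mathrm{Prob}(\tau=0)\ge p_*/2-o(1)$, where $p_*$ does not depend on $H$.

In both cases (3.9) gives $\limsup_jE[\Psi_H]\le C_T\sqrt H-c_*H$. If $H$ is large enough, (3.8) then shows that $(t_j,z_j)$ is $H$-good for all large $j$. This contradicts $T_j\to\infty$. ∎

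### 3.4. The main result

**Theorem 3.4.** *Suppose that Assumption 2.1 holds and that $1/2<\gamma<1$. Let $\{x_k\}$ be generated by Algorithm* `mc_search`.

*(i) W.p.1, $\{x_k\}$ has a stationary accumulation point.*

*(ii) Suppose also that $f(S)$ has empty interior, which holds whenever $F$ is of class $C^{2n+m}$ near $X$. Then w.p.1 the values $f(x_k)$ converge and every accumulation point of $\{x_k\}$ is stationary.*

*Proof.* The assertion about $f(S)$ is proved in Appendix B.

Put $r_t=t^2\mu_t$, so that $r_t\to0$. Since $4^t/M_t$ is of order $\mu_t^{-2}$, we can divide each late stage into *blocks* of between $t^2M_t$ and $2t^2M_t$ iterations. The sum of $r_t$ over the blocks of stage $t$ is of order $1/\mu_t$. Hence the sum over all blocks diverges.

Fix a compact $K\subseteq X\setminus S$. Apply Proposition 3.3 to a compact neighborhood $K'$ of $K$ in $X\setminus S$, and define $\Psi$ with the resulting $T$. By Lemma 2.3(ii), the following hold for a given block, except with probability $C\exp(-ct^2)$:

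- the iterates stay within distance $Cr_t$ of the first point of the block;
- in the final incomplete group of fewer than $M_t$ iterations, they move at most $Ct\mu_t$.

Sample $\Psi$ every $M_t$ iterations in the block. Its martingale part has at most $2t^2$ increments, and these are conditionally sub-Gaussian by Lemma 2.3(ii) and (3.8). So its final value is at most $t^{7/4}$, except with probability $\exp(-c_Kt^{3/2})$.

Stage $t$ has at most $4^t$ blocks. By the Borel–Cantelli lemma, w.p.1 all these bounds hold for every late block. A late block that starts in $K$ then stays in $K'$, where the drift bound in (3.8) applies. Thus every late block, with first point $z$ and last point $z'$, satisfies

$$\|x_k-z\|\le Cr_t\ \text{ in the block},\qquad f(z')\le f(z)-c_Kr_t\ \text{ if }z\in K,\tag{3.10}$$

for some $c_K>0$. We exhaust $X\setminus S$ by countably many compact sets, and fix an outcome for which (3.10) eventually holds for every $K$.

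(i) If no accumulation point were in $S$, the iterates would eventually stay in one such $K$. Then (3.10) would make $f$ unbounded below on $X$.

(ii) Suppose that $\liminf f(x_k)<\limsup f(x_k)$. The set $f(S)$ is compact and has empty interior. So there is an interval $[\alpha,\beta]$, with $\alpha<\beta$, that lies strictly between these limits and misses $f(S)$. Take $K=\{x\in X\mid\alpha\le f(x)\le\beta\}$. By (3.10), a late block that starts with $f\le\beta$ also ends with $f\le\beta$. Some late block does start in this way, and the oscillation of $f$ within blocks tends to zero. Hence $\limsup f(x_k)\le\beta$, a contradiction. So $f(x_k)$ converges.

Now suppose that $\bar x\notin S$ is an accumulation point. Choose $\epsilon>0$ so that $K=\{x\in X\mid\|x-\bar x\|\le2\epsilon\}$ misses $S$. Arbitrarily late blocks start within distance $\epsilon$ of $\bar x$. As in (i), a later block must start outside $K$. By (3.10), the numbers $r_t$ of the intervening blocks sum to at least $\epsilon/C$, and $f$ decreases over them by at least $c_K\epsilon/C$. This contradicts the convergence of $f(x_k)$. ∎

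## 4. Counterexamples

In this section $m=1$, $\phi(\xi,x)=\xi$, and $E[\xi]=0$, so that $F=0$. The inputs $h_0$, $N_0$, and $\gamma$ are given, and the examples may depend on them.

### 4.1. The growth rate of the sample size

**Theorem 4.1.** *Let $\gamma>0$ with $\gamma\notin(1/2,1)$. There is a problem satisfying Assumption 2.1, with $n=2$, $F=0$, and $G$ convex and piecewise affine, for which Algorithm* `mc_search` *started at the origin has a nonstationary accumulation point with probability at least $1/2$.*

*Proof.* Let $X=[-1,1]^2$. For an integer $D\ge2$, put $\rho(d)=\max\{d,-2Dd\}$ and

$$f_\pm(x)=\rho(x_1-Dx_2)\pm x_2/3,\qquad G_\pm(x,y)=f_\pm(x)+y.$$

The only stationary point of $f_\pm$ is its minimizer $x^\pm=\mp(1,1/D)$. The iterates of stage $t$ lie in $h_t\mathbb Z^2$.

*Case $\gamma>1$.* Take $f_+$ and $\xi\sim N(0,\sigma^2)$. Each move from the origin increases $f_+$ by at least $h_t$. The probability of ever leaving the origin is therefore at most

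$$\sum_{t\ge0}4^{t+1}\exp\big(-h_t^2N_t/(4\sigma^2)\big),$$

which is less than $1/2$ for small $\sigma$.

*Case $\gamma\le1/2$.* Let $\xi=\pm\sigma$ with equal probabilities. Distinct sample means differ by at least $2\sigma/N_t$. Since $h_tN_t$ is bounded, for large $\sigma$ this exceeds the oscillation of $f_\pm$ on every stencil. The labels are then ordered by their noise first, and by $f_\pm$ only when the noise is tied.

On a stencil, the values of $x_1-Dx_2$ at distinct points are distinct multiples of $h_t$, at most $2Dh_t$ apart. Distinct multiples with the same value of $\rho$ are at least $(2D+1)h_t$ apart. So the values of $\rho$ at distinct stencil points differ by at least $h_t$, while those of $x_2/3$ differ by at most $2h_t/3$. Hence $f_+$ and $f_-$ order every stencil in the same way, and the iterates have the same law for the two problems. For at least one of them, convergence to the minimizer has probability at most $1/2$.

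*Case $\gamma=1$.* Take $f_+$ and $\xi\sim N(0,h_0^2N_0)$. In units of $h_t$, the errors are standard normal and the iterate is a point $(i,j)\in\mathbb Z^2$. Put

$$d=i-Dj,\qquad W=2\min\{\lfloor i/D\rfloor,j\}-j.$$

A move decreases $W$ by at most $2$. The only moves that can decrease it are $-e_1$ when $d\le0$, $e_2$ when $d<D$, and $-e_2$ when $d\ge0$. Each of them increases $f_+$ by at least $D-1$ units, so it has probability at most $e^{-(D-1)^2/4}$.

Call the following move *preferred*: $-e_2$ if $d\le-2$, $e_1$ if $-1\le d<D$, and $e_2$ if $d\ge D$. Near $x^+$ it is never blocked. Its value is within $2$ units of the best value on the stencil, so its probability is at least an absolute constant $p>0$. Any $D+2$ consecutive preferred moves increase $W$ by at least $1$. Near $x^+$, the expected change of $W$ in $D+2$ iterations is thus at least

$$p^{D+2}-6(D+2)e^{-(D-1)^2/4}.$$

Fix $D$ so large that this is positive. Stage $t$ has $4^t$ iterations, whereas $|W|=O(2^t)$ on $X$. By Azuma's inequality, the probability of spending the whole stage in a fixed small neighborhood of $x^+$ tends to zero. Hence $\mathrm{Prob}(x_k\to x^+)=0$. ∎

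### 4.2. An outer function that is not tame

**Proposition 4.2.** *Let $1/2<\gamma<1$, $X=[-1,1]$, and $\xi\sim N(0,1)$. There are $\epsilon>0$ and a Lipschitz continuous $G$, satisfying all of Assumption 2.1 except tameness, such that $f(x)=\epsilon x$ and w.p.1 the maximizer $x=1$ is an accumulation point of $\{x_k\}$.*

*Proof.* Let $\Phi$ be the standard normal distribution function, and let $\chi\ne0$ be smooth with compact support in $(1,2)$. Put

$$\Gamma(w,s)=(1-\Phi(s))^{3/2}+\eta\chi(s)\sin(w+s).$$

For small $\eta>0$, the equation $\Gamma(w,y+\beta(w,y))=(1-\Phi(y))^{3/2}$ defines a smooth function $\beta$. This function is periodic in $w$, vanishes unless $1<y<2$, and satisfies $|\partial_y\beta|\le1/2$. By construction, $\mathrm{Prob}(Z+\beta(w,Z)>s)=\Gamma(w,s)^{2/3}$. Define

$$G(x,y)=\epsilon x+y+\sum_{t\in\mathcal T}\mu_t\,\beta(x/\mu_t,y/\mu_t),$$

where $\mathcal T$ consists of all sufficiently large powers of $3$. The summands are supported in disjoint strips. So $G$ is Lipschitz continuous, $\partial_yG\ge1/2$ almost everywhere, and $G(x,0)=\epsilon x$.

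Consider a stage $t\in\mathcal T$, and write $w=x/\mu$. The noise falls in the strip of another summand with probability $O(\mu^2)=o(a)$. Otherwise the rescaled value is $\epsilon w+Z+\beta(w,Z)$, whose density is smooth. The calculation leading to (3.4), with $q=3$ and centered at the current point, applies to these laws. After an integration by parts it gives, away from the bounds,

$$p_{\pm1}=\tfrac13+O(a),\qquad p_1-p_{-1}=a\,[\,b(w)+O(\epsilon)+o(1)\,],\qquad b(w)=\frac83\int\partial_w\Gamma\,\partial_s\Gamma\,ds.$$

The mean of $b$ over a period is $\frac43\eta^2\int\chi^2>0$. Hence

$$v(w)=3\int_{-\infty}^w\exp\Big(-3\int_s^wb\Big)ds$$

is a positive periodic solution of $bv+v'/3=1$.

Let $W'=v$. By Taylor's theorem, the expected increase of $W(x_k/\mu)$ in one iteration is $a^2[1+O(\epsilon)+o(1)]$. This is at least $a^2/2$ for small $\epsilon$ and large $t$. If the downward move is blocked, the expected increase is even larger, of order $a$.

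Suppose that the walk stays farther than $h_t$ from $x=1$ throughout the stage. Then the accumulated drift is at least $4^ta^2/2=h_0^2/(2\mu^2)$. But $W$ varies by only $O(1/\mu)$ on $X/\mu$, and its martingale part has variance $O(\mu^{-2})$. By Chebyshev's inequality this event has probability $O(\mu_t^2)$. The Borel–Cantelli lemma completes the proof. ∎

## 5. Conclusions

For tame composite problems with nondegenerate independent simulations, the Monte Carlo error can do the work of a smoothing function. Under Assumption 2.1, with $F$ of class $C^{2n+m}$ and $1/2<\gamma<1$, w.p.1 every accumulation point of Algorithm `mc_search` is stationary in the limiting sense. For the schedule used here this range of $\gamma$ is exact, and tameness cannot simply be omitted.

The results are asymptotic. The constant in Proposition 3.3 comes from a compactness argument, so we obtain no complexity bound and make no claim of practical efficiency. The analysis does not cover singular covariance matrices or common random numbers across the stencil.

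## Appendix A. The proof of Lemma 2.2

*Proof of (2.3).* We use the following multivariate Berry–Esseen theorem [4, §13], [21]. Let $Z_N$ be the normalized sum of $N$ independent and identically distributed vectors in $R^m$ with mean zero, identity covariance, and third absolute moment at most $b$. Then for every Borel set $A$,

$$|\mathrm{Prob}(Z_N\in A)-\mathrm{Prob}(Z\in A)|\le C\mu+C\sup_y\mathrm{Prob}\big(\mathrm{dist}(Z+y,\partial A)\le C\mu\big),$$

where $\mu=N^{-1/2}$ and $C$ depends only on $m$ and $b$.

By Assumption 2.1(ii), the theorem applies to $\Sigma(x)^{-1/2}(\phi(\xi,x)-F(x))$ uniformly in $x$. The sets we need belong to the family

$$A=\{p\mid G(x,y+Qp)\le s\},$$

with parameters $x$, $y$, $s$, and a matrix $Q$. This family is tame and closed under translation. It remains to bound the Gaussian measure of the $\epsilon$-neighborhood of $\partial A$ by $C\epsilon$.

With $I=[-2\epsilon,2\epsilon]^m$, that neighborhood is contained in the union of $(A+I)\setminus A$ and $(A^c+I)\setminus A^c$. Form $A+I$ by thickening in one coordinate at a time. Each intermediate set belongs to a tame family, with $\epsilon$ as an additional parameter. By (T1), it meets each line parallel to an axis in a bounded number of intervals. By Fubini's theorem, each thickening therefore adds Gaussian measure at most $C\epsilon$. The same holds for $A^c$. ∎

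*Proof of (2.4).* We may assume that $\mu$ is small and $\|x-x'\|\le\mu$. By Assumption 2.1(ii), the laws $N(F(x),\mu^2\Sigma(x))$ and $N(F(x'),\mu^2\Sigma(x'))$ differ in total variation by at most $C\|x-x'\|/\mu$. It remains to change the first argument of $G$ while the first of these laws is kept fixed.

Choose $r>0$, independent of $x$, such that Assumption 2.1(iii) holds on the product of the balls of radius $r$ about $x$ and $F(x)$. Multiply the Gaussian density by a smooth cutoff which is supported in the second ball and equals one on the concentric ball of radius $r/2$. The resulting function $\varphi$ has lost mass $O(\mu^2)$, and $\int\|\nabla\varphi\|\le C/\mu$.

Define

$$v_{il}=\frac{\partial_{x_i}G\ \partial_{y_l}G}{\|\nabla_yG\|^2}$$

at the points where $G$ is differentiable, $\nabla_yG\ne0$, and $\|\nabla_xG\|\le\kappa\|\nabla_yG\|$. Put $v_{il}=0$ elsewhere. These functions are tame and bounded. By (T1), their total variation on lines parallel to the axes is uniformly bounded.

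Let $\theta$ be smooth and compactly supported with $|\theta|\le1$, and put $\Theta=\theta\circ G$. Almost everywhere on the product of the two balls,

$$\partial_{x_i}\Theta=\sum_lv_{il}\,\partial_{y_l}\Theta.$$

Integration by parts on a line parallel to the $y_l$-axis gives

$$\Big|\int v_{il}\,\varphi\,\partial_{y_l}\Theta\,dy_l\Big|\le\mathrm{TV}(v_{il}\varphi)\le C\int|\partial_{y_l}\varphi|\,dy_l,$$

where $\mathrm{TV}$ is the total variation on that line. Integrating over the other coordinates, we find that $x'\mapsto\int\Theta(x',y)\varphi(y)\,dy$ is Lipschitz continuous on the first ball with constant $C/\mu$. Taking the supremum over $\theta$ and restoring the lost mass proves (2.4). ∎

## Appendix B. Stationary values

We show that $f(S)$ has measure zero if $F$ is of class $C^r$ with $r=2n+m$.

By the projection formula of [5, Corollary 9], $R^{n+m}$ is a finite union of $C^r$ manifolds $\mathcal M$ with the following property. The restriction $G|_{\mathcal M}$ is of class $C^r$, and at each $p\in\mathcal M$ every element of $\partial G(p)$ projects, on the tangent space, onto the gradient of this restriction. Cover each manifold by countably many open sets in which it is the zero set of a $C^r$ submersion $\zeta$ and $G|_{\mathcal M}$ has a $C^r$ extension $\bar G$.

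Let $x\in S$, and choose such a set for the manifold containing $(x,F(x))$. By (2.1) and the chain rule [9, Theorem 2.3.10],

$$0\in[\,I\ \ F'(x)^T]\,\partial G(x,F(x))+N_X(x).$$

By the projection formula, there is therefore a multiplier $\lambda$ such that $(x,\lambda)$ is a critical point of

$$\mathcal L(x,\lambda)=\bar G(x,F(x))+\lambda^T\zeta(x,F(x)),$$

where $x$ varies in the relatively open face of $X$ that contains it. The critical value is $f(x)$.

Each $\mathcal L$ is a $C^r$ function of at most $r$ variables, so its critical values have measure zero by Sard's theorem. Only countably many such functions occur. Hence $f(S)$ has measure zero. ∎
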